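# Optimization Unloaded: The limits of objectives are hierarchical games

Claude

*Autonomous unpublished manuscript*

## Abstract

EigenGame computes eigenvectors as the equilibrium of a hierarchy of players whose utilities are linear in the data. A single objective can imitate such a hierarchy, with a bias that vanishes as some weights are sent to zero. We prove the converse. Suppose a fixed per-sample loss with $m$ parameters can be tuned to approximate a statistic arbitrarily well. Then, locally on a dense open set of data, that statistic is the exact equilibrium of a hierarchical game with unbiased updates and at most $m$ parameters. Polynomial weights produce only players of the EigenGame type. Exponential weights produce one further type, and nothing else occurs. The classification yields lower bounds that survive all tuning. There is a globally convergent game between two scalars that no fixed loss of any size approximates arbitrarily well. Approximating the $k$th eigenvector of a $d\times d$ matrix arbitrarily well takes exactly $(k-1)(d-k)+d-1$ parameters.

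## 1 Introduction

Most learning algorithms optimize an average over samples. An average can be split across machines and estimated without bias from one sample. Some algorithms keep both properties but have no objective. They give different utilities to different blocks of parameters and look for an equilibrium.

EigenGame (Gemp et al., 2021) is one of these. Each eigenvector belongs to a player, who responds to the players ranked above it and ignores those below. Gemp et al. (2022) made its updates linear in the data, and proposed designing such updates as an alternative to designing objectives. Their title raises a general question: when is a game better than an objective?

Comparing a game with one particular objective cannot answer this, because a designer may change the loss and add auxiliary parameters. It is not even enough to prove that no loss is exactly right. A designer can add up the utilities with small weights and accept a small bias. The proper benchmark is everything that a loss achieves *in the limit*, as its weights, penalties and temperatures are tuned.

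In this work we determine that class. It consists of hierarchical games, with no change in the number of parameters.

**Our contributions**:

- **A classification of the limits of objectives** (Theorem 1). Every limit is the exact equilibrium of a locally stable hierarchy with unbiased updates, and every hierarchy is a limit. The loss may be nonconvex and nonsmooth, and may have many optima.
- **An unbounded advantage for games with feedback** (Theorem 2). Two scalars respond to each other through functions from an $n$-dimensional space. An objective needs exactly $n+1$ parameters to approximate their equilibrium.
- **The cost of an eigenvector** (Theorem 3). However it is tuned, an objective for the $k$th eigenvector needs as many parameters as that eigenvector and the span of its parents together.

## 2 Preliminaries and related work

The data enter through a vector of moments $\mu\in\mathbb R^N$, which ranges over a nonempty open set $U$. A *statistic* is a vector-valued function $\Gamma$ on $U$. A function that is affine in $\mu$ is an average over samples. Conversely, any per-sample loss is affine in $\mu$ on mixtures of $N+1$ fixed samples, with $\mu$ the mixture weights. Our lower bounds therefore apply to arbitrary sample spaces.

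We need to say what a fixed formula is. Otherwise, finer and finer finite grids would approximate every continuous statistic with a zero-dimensional parameter set. We fix an o-minimal structure on the real field and require our sets and functions to be *definable* in it (van den Dries, 1998). The standard examples are:

- the semialgebraic sets;
- $\mathbb R_{\rm an}$, which adds analytic functions on compact boxes;
- $\mathbb R_{\rm an,exp}$, which also adds the exponential (van den Dries et al., 1994).

The last contains every finite formula in arithmetic operations, maxima, exponentials and logarithms, including ReLU and softmax networks.

We use four textbook facts: $C^r$ cell decomposition, definable choice, the existence of one-sided limits in one variable, and the fact that definable maps do not raise dimension. We also use the following dichotomy.

**Fact 1** (Miller, 1994a,b). *Either the exponential is definable, or the structure is polynomially bounded. In the second case, let $h_t(x)>0$ be a definable family. Then there are finitely many exponents $e$ such that each $x$ satisfies $h_t(x)\sim c(x)t^e$ as $t\to0$, for one of them and some $c(x)>0$.*

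The first two examples above are polynomially bounded.

**Definition 1** (Tunable objective). A tunable objective of *size* $m$ consists of sets $W_t$ of dimension at most $m$, utilities
$$u_t(w;\mu)=\langle\alpha_t(w),\mu\rangle+\beta_t(w),\qquad w\in W_t,$$
and readouts $\psi_t(w)$, all jointly definable in $t\in(0,1)$ and $w$. The maximum over $w$ must be attained for each $\mu\in U$. Its *limit* is $\Gamma$ if, for each $\mu\in U$,
$$\sup\{\|\psi_t(w)-\Gamma(\mu)\| : w\text{ maximizes }u_t(\cdot\,;\mu)\}\to0\quad\text{as }t\to0 .$$

One hyperparameter suffices. Suppose $\Gamma$ is definable, and a formula with any finite number of tunable coefficients can make its worst-case error on $U$ arbitrarily small. Definable choice then selects coefficients with error at most $t$. So if $\Gamma$ is not a limit of size $m$, every formula of that size has a positive error floor.

The least size of an *exact* loss is known as elicitation complexity (Lambert et al., 2008; Frongillo and Kash, 2021). Two-level hierarchies appear in that literature as conditional elicitability (Emmer et al., 2015). Fissler and Hoga (2022) score them with lexicographically ordered losses, and give examples with no exact scalar loss of their own dimension. Jia (2026) shows that an exact identifiable loss for the $n$th central moment needs $n$ parameters, although two estimating equations suffice. These are the closest results we know. They do not survive tuning: on bounded data, every central moment is a limit of size two by Lemma 1 below.

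Several of our ingredients are classical. Small weights are the usual way to imitate priorities (Sherali and Soyster, 1983), and Hausner (1954) showed that non-Archimedean linear utilities are lexicographic. Passing to limits follows the idea of border rank (Bini, 1980). A function with degenerate Hessian is affine along affine leaves (Hartman and Nirenberg, 1959), and Lemma 3 is modeled on arguments about the splitting tensor of such leaves (Dajczer and Gromoll, 1990).

**Notation**: *Smooth* means $C^4$. We write $w_{<j}$ for the strategies of the parents of player $j$. Subscripts such as $H_{pp}$ denote blocks of a matrix.

**Unbiased EigenGame.** In Gemp et al. (2022), player $i$ chooses a unit vector $v_i$ and has utility
$$v_i^\top\Big(I-\sum_{j<i}v_jv_j^\top\Big)Cv_i .$$
This is linear in the covariance $C$ and does not involve the player's children. We keep these two features and allow everything else to vary.

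## 3 Hierarchies and their objectives

### 3.1 The bias of a weighted sum

Let one player find the top eigenvector $v$ of $C$. Let a second estimate $v^\top b$, for a vector of moments $b$, with utility $2\gamma\,v^\top b-\gamma^2$. The weighted sum
$$v^\top Cv+t\,(2\gamma\,v^\top b-\gamma^2)$$
is maximized at the top eigenvector of $C+t\,bb^\top$. The child pulls its parent away from the solution, and the bias disappears only as $t\to0$. The game has no such bias.

### 3.2 Threshold players

Exponential weights create a different kind of limit. For symmetric $A$ and $B\succ0$, consider
$$e^{\lambda/t}\,v^\top(A-\lambda B)v,\qquad \|v\|=1. \tag{1}$$
As $t\to0$, a maximizer makes $\lambda$ as large as possible while keeping the second factor nonnegative. It therefore tends to the top generalized eigenpair. The limiting problem is the parametric form of ratio maximization (Dinkelbach, 1967).

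**Definition 2** (Hierarchy). A hierarchy has players $j=1,\dots,L$ with compact strategy sets $W_j$. Their utilities $u_j(w_{\le j};\mu)$ are continuous and affine in $\mu$, and there is a continuous readout $\psi(w)$. All of these are definable. There are two types of player.

- A *plain* player chooses $w_j=v_j$ to maximize $u_j$.
- A *threshold* player chooses $w_j=(\lambda_j,v_j)$ to maximize $\lambda_j$ subject to $u_j\ge0$. Whenever its parents play best responses, we require strategies with $u_j>0$ and with $\lambda_j$ arbitrarily close to the optimum.

The *size* is $\sum_j\dim W_j$. The hierarchy *solves* $\Gamma$ on $U$ if $\psi(w)=\Gamma(\mu)$ for every $\mu\in U$ and every equilibrium $w$.

Plain players are always *admissible*. Threshold players are admissible if the exponential is definable.

### 3.3 Hierarchies are limits

**Lemma 1** (Weighting). *If a hierarchy of admissible players of size $m$ solves $\Gamma$ on $U$, then $\Gamma$ is the limit on $U$ of a tunable objective of size $m$.*

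*Proof.* Let $\Lambda$ be an upper bound for all the $\lambda_j$. Put $R_{L+1}=0$ and
$$R_j=\begin{cases}u_j+tR_{j+1}&\text{for a plain player,}\\ e^{(\lambda_j-\Lambda)/t}(u_j+tR_{j+1})&\text{for a threshold player.}\end{cases}$$
These functions are affine in $\mu$. For fixed $\mu$ they are bounded uniformly in $t$ and $w$. We use $R_1$ as the objective and $\psi$ as the readout.

Let $w^t$ maximize $R_1$, and pass to a subsequence along which $w^t\to w$. For fixed $w_{<j}$, the function $R_1$ is an increasing affine function of $R_j$. Hence $w^t_{\ge j}$ maximizes $R_j$ given $w^t_{<j}$.

We show by induction on $j$ that $w_j$ is a best response. For a plain player this follows by continuity. For a threshold player, take $(\lambda',v')$ that is strictly feasible given $w_{<j}$. For some $\delta>0$ and all small $t$,
$$e^{\lambda_j^t/t}\big(u_j(w^t_{\le j};\mu)+O(t)\big)\ge\delta e^{\lambda'/t}.$$
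Thus $u_j(w_{\le j};\mu)\ge0$ and $\lambda_j\ge\lambda'$. Letting $\lambda'$ approach the optimum completes the induction.

Every limit point of maximizers is therefore an equilibrium, and their readouts tend to $\Gamma(\mu)$. ∎

## 4 Every limit is the solution to a game

The games that we extract from objectives have good local dynamics.

**Definition 3** (Regular hierarchy). A hierarchy of size $m$ is *regular* on $U$ if:

- its strategy sets are closed boxes, and its utilities and readout are smooth;
- its equilibrium $w(\mu)\in\mathbb R^m$ is unique and interior, and $\mu\mapsto w(\mu)$ is a smooth submersion;
- at equilibrium, $\nabla^2_{v_j}u_j\prec0$ for every player and $\partial_{\lambda_j}u_j<0$ for every threshold player.

Let the players update simultaneously by
$$\dot v_j=\nabla_{v_j}u_j,\qquad \dot\lambda_j=u_j ,$$
and write this as $\dot w=F(w;\mu)$. The field $F$ is affine in $\mu$, so minibatch estimates of it are unbiased. The *leaf* of an equilibrium $w$ is the affine space $\{\mu':F(w;\mu')=0\}$.

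**Lemma 2** (Triangular structure). *Let $w=w(\mu)$ in a regular hierarchy. At every point of its leaf, $J=\partial_wF$ is block triangular with symmetric diagonal blocks. At $\mu$ these blocks are negative definite, so $w$ is locally exponentially stable. The leaf has codimension $m$, and near $\mu$ it is the set of data with equilibrium $w$.*

*Proof.* Order the variables by player, with $\lambda_j$ before $v_j$. No update depends on a child. The derivative of $\dot\lambda_j$ in $v_j$ is $\nabla_{v_j}u_j$, which vanishes on the leaf. The diagonal blocks are thus $\partial_{\lambda_j}u_j$ and $\nabla_{v_j}^2u_j$.

Since $dw=-J^{-1}\partial_\mu F$ is onto, $\partial_\mu F$ has rank $m$. The last claim follows from the implicit function theorem. ∎

**Theorem 1** (Limits of objectives are hierarchies). *Fix any o-minimal structure.*

*(a) A statistic solved on $U$ by a hierarchy of admissible players of size $m$ is the limit on $U$ of a tunable objective of size $m$.*

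*(b) Let $\Gamma$ be the limit on $U$ of a tunable objective of size $m$. Then every nonempty open subset of $U$ contains a ball on which $\Gamma$ is solved exactly by a regular hierarchy of admissible players of size at most $m$.*

Part (a) is Lemma 1. Part (b) is proved in Appendix B, and we describe the idea here.

The optimal value $G_t(\mu)=\max_wu_t(w;\mu)$ is convex, and its Hessian has rank at most $m$. The eigenvalues of that Hessian may have wildly different orders of magnitude as $t\to0$. We peel them off from the largest downward.

If one rescaling of $G_t$ converges on an open set, its limit is the value function of a plain player. If none does, the magnitude of the Hessian varies without bound from point to point. Symmetry of third derivatives then forces its leading part to have rank one. This leading part defines a family of hypersurfaces, and we show that they are convex. They are the level sets of a threshold player.

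In both cases a partial Legendre transform removes the player. It lowers the rank by exactly the number of parameters that the player uses, so the process ends within the budget $m$.

## 5 When games are better

Theorem 1 reduces lower bounds for all tunable objectives to calculations with regular hierarchies. The lower bounds in Theorems 2 and 3 hold in every o-minimal structure and on every nonempty open set of data.

### 5.1 Two scalars with feedback

Let $\mathcal F$ be an $n$-dimensional space of functions analytic near $[-1,1]$ that contains the constants. The data are a pair $(f,g)\in\mathcal F^2$. Let $U$ be the set on which $|f|,|g|,|f'|,|g'|<1$ throughout $[-1,1]$.

Two players choose $a,b\in[-1,1]$, with utilities $2a\,g(b)-a^2$ and $2b\,f(a)-b^2$. Their unique equilibrium $\theta=(a,b)$ satisfies
$$a=g(b),\qquad b=f(a).$$
The unbiased dynamics $\dot a=g(b)-a$, $\dot b=f(a)-b$ converge from every start, because the squared distance to $\theta$ decays exponentially.

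**Theorem 2** (Feedback cannot be tuned away). *On no nonempty open subset of $U$ is $\theta$ the limit of a tunable objective of size at most $n$. In $\mathbb R_{\rm an}$ it is the limit on $U$ of one of size $n+1$.*

The proof is in Appendix C. The matching objective stores all of $f$ and then solves a scalar equation, so nothing is smaller than memorizing a player.

For example, let a sample be $(y_1,z_1,y_2,z_2)$ with $|y_i|\le1/4$ and $|z_i|\le1$, and put
$$f(a)=\mathbb E[y_1e^{z_1a}],\qquad g(b)=\mathbb E[y_2e^{z_2b}].$$
For every $n$, mixtures of $2n+1$ suitable samples fill an open subset of $\mathcal F^2$, where $\mathcal F$ is spanned by $n$ exponentials including $1$. Hence **no fixed per-sample loss of any finite size approximates this two-parameter game arbitrarily well**.

Where $f'>0>g'$, the equilibrium is the saddle point of the convex-concave function $\int^af-ab+\int^bg$. The conclusion therefore also covers min-max problems.

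### 5.2 Eigenvectors and linear systems

**Lemma 3** (Real poles). *Let $\Gamma$ be a limit of size $m$ on an open set. Then there are a point $\mu$ and a subspace $K$ of codimension at most $m$ with the following property. For every $T\in K$ and small $s$, the value $\Gamma(\mu+sT)$ is constant, and $d\Gamma(\mu+sT)$ is a rational function of $s$ with only real poles.*

*Proof.* Take the hierarchy from Theorem 1, and let $K$ be the direction space of the leaf through $\mu$. Along the line,
$$d\Gamma(\mu+sT)=-d\psi\;J(s)^{-1}\,\partial_\mu F, \tag{2}$$
and only $J(s)$ depends on $s$. By Lemma 2, its diagonal blocks are symmetric, affine in $s$ and definite at $s=0$. Their determinants have only real roots. ∎

**Theorem 3** (Parents must be paid for). *(a) On symmetric $d\times d$ matrices with distinct eigenvalues, the least size of a tunable objective with limit $v_kv_k^\top$ is*
$$(k-1)(d-k)+d-1 .$$

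*(b) For an invertible $d\times d$ matrix $A$ and a vector $b$, a tunable objective with limit $x=A^{-1}b$ has size at least $d(d+1)/2$.*

*Proof.* (a) Let $C$ and $K$ be given by Lemma 3. Every $T\in K$ satisfies $Tv_k\parallel v_k$, which is a condition of codimension $d-1$.

In the eigenbasis of $C$, let $E$ be the space of symmetric matrices supported on the entries $(i,j)$ and $(j,i)$ with $i<k<j$. It has dimension $(k-1)(d-k)$, and its elements annihilate $v_k$. It suffices to show that $K\cap E=0$.

For $T\in E$, the derivative of $v_k$ at $C+sT$ in a direction $\Delta$ is $(\lambda_k-C-sT)^{-1}$ applied to the component of $\Delta v_k$ in $v_k^\perp$. That component is arbitrary. On $v_k^\perp$, multiplying $\lambda_k-C-sT$ on both sides by $|\lambda_k-C|^{-1/2}$ gives
$$\begin{pmatrix}-I&-sM\\-sM^\top&I\end{pmatrix},$$
where $M\ne0$ if $T\ne0$. Its determinant is $\pm\det(I+s^2M^\top M)$, which has non-real roots. The inverse has poles at these roots, so $T\notin K$.

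For the upper bound, maximize $2\operatorname{Tr}(PC)+v^\top Cv$ over orthogonal projectors $P$ of rank $k-1$ and unit vectors $v\in\ker P$. This is a cost function of the type in Brockett (1991). It equals $\operatorname{Tr}(PC)+\operatorname{Tr}((P+vv^\top)C)$, so its maximizers have $v=\pm v_k$. Its domain has dimension $(k-1)(d-k+1)+d-k$, as claimed.

(b) Here $K$ lies in $\{(T,Tx)\}$, which has codimension $d$. For skew-symmetric $M\ne0$, move in the direction $(AM,AMx)$. Then $\partial x/\partial b=(I+sM)^{-1}A^{-1}$ has non-real poles. These directions form a space of dimension $d(d-1)/2$ that meets $K$ trivially. ∎

Feedback beats both bounds. For (b), the $d$-parameter rule $\dot x=b-Ax$ converges globally when $A+A^\top\succ0$. This is the mean dynamics of linear temporal difference learning.

For (a), let $R(\theta;C)$ be the gradient of $v^\top Cv$ in local coordinates $\theta$ on the sphere. The construction of Sutton et al. (2008) gives the unbiased rule
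$$\dot y=R-y,\qquad\dot\theta=-(\partial_\theta R)^\top y .$$
At $v_k$, the eigenvalues of its linearization solve $z^2+z+\sigma^2=0$, where $\sigma>0$ runs over the singular values of $\partial_\theta R$. It is thus locally stable with $2(d-1)$ parameters. For $k\approx d/2$, an objective needs about $d^2/4$ parameters, even locally.

### 5.3 Exponential weights are stronger

The two cases of Theorem 1 give different classes.

**Proposition 1.** *Let $d\ge2$, and consider symmetric pairs $(A,B)$ with $B\succ0$ and a simple top generalized eigenvalue. In $\mathbb R_{\rm an,exp}$, the top eigenpair $(\lambda,vv^\top)$ is locally a limit of size $d$. In a polynomially bounded structure, it is not a limit of size $d$ on any nonempty open set.*

The proof is in Appendix D.

## 6 Discussion

### 6.1 Objectives to games and back

Gemp et al. (2022) removed the bias from one algorithm by replacing a term with the value it takes once the parents have converged. Theorem 1 shows that a comparable repair is always available. If tuning can make the bias of an objective arbitrarily small, then locally that bias can be removed altogether, with no extra parameters and no weights to tune. The result of the repair is a hierarchy.

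The theorem also locates the advantage of games. A hierarchy gains exactness over an objective, but it reaches no statistic that tuning could not approach at the same size. Feedback between players can reach new statistics, and Theorem 2 shows that its advantage in size is unbounded.

### 6.2 Scope

Theorem 1(b) is local and generic. It does not provide one game on all of $U$, or global convergence. The error floors depend on the formula, and we give no rates for them. Size counts real parameters rather than bits.

The results concern per-sample losses, for which averaging over partitions of the data reproduces the full-batch update. Losses on pairs of independent samples lie outside this class (Casalaina-Martin et al., 2017). They can estimate the squared norm of an update direction, and so are not subject to our lower bounds.

## 7 Conclusion

We characterized the statistics that a fixed per-sample loss can approach by tuning. Locally and generically, they are the equilibria of hierarchies of the same size, with plain players for polynomial weights and additional threshold players for exponential weights. The hierarchical design of EigenGame is therefore the general form of a limit of objectives. Games with feedback can lie strictly beyond it.

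## A Generic limits

The following is standard in o-minimal geometry. We include a proof.

**Lemma 4.** *Let $O$ be a nonempty definable open set, and let $r\ge1$.*

*(i) Any finite definable partition of $(0,1)\times O$ has a piece containing $(0,t_0)\times O'$, for some $t_0>0$ and some ball $O'$. Any definable function is $C^r$ on a set of this form.*

*(ii) If a definable family $f_t$ has a finite pointwise limit on $O$, then it converges in $C^r$ on some ball.*

*Proof.* (i) Take a $C^r$ cell decomposition with $t$ as the last coordinate. Over an open cell of $O$, the lowest cell is a band $0<t<\omega(x)$ with $\omega$ continuous and positive. On a small ball, $\omega$ is bounded below.

(ii) Let $\tau(\epsilon,x)>0$ be the supremum of those $s\le1$ such that $|f_t(x)-f_0(x)|\le\epsilon$ for all $t<s$. By (i), $\tau$ is continuous on some $(0,\epsilon_0)\times O'$. On a closed ball in $O'$ it has a positive minimum for each $\epsilon$, so the convergence there is uniform. The same argument shows that pointwise convergence to $+\infty$, or to $-\infty$, is uniform on some ball.

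By (i) we may assume that $f_t$ is $C^r$. A partial derivative of $f_t$ has a pointwise limit in $[-\infty,\infty]$, and on some ball it converges uniformly. An infinite limit would contradict the mean value theorem. So the limit is finite and equals the derivative of $f_0$. Repeat for all derivatives up to order $r$. ∎

Below, *shrinking* means passing to a smaller open box and a smaller range of $t$. Only finitely many definable families occur. By Lemma 4, we may shrink so that each is smooth, its sign or rank is constant, and any finite limit is attained smoothly. Derivatives lost in a computation are restored in the same way.

## B From objectives to hierarchies

We prove Theorem 1(b). It suffices to find one suitable ball, since the argument can be applied inside any ball in $U$.

### B.1 Families of bounded rank

A *family of rank at most $m$* is a definable pair $(G_t,\Gamma_t)$ of smooth functions of $(y,\mu)$, on a fixed open set and for small $t>0$, such that:

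1. $H_t=\nabla_\mu^2G_t$ is positive semidefinite and has rank at most $m$;
2. $d_\mu\Gamma_t$ vanishes on $\ker H_t$;
3. $\Gamma_t$ has a finite pointwise limit $\Gamma_0$.

The parameter $y$ holds the strategies of the players already extracted, and is initially absent. These conditions are preserved if we multiply $G_t$ by a positive function of $(t,y)$, or add a function that is affine in $\mu$.

**Lemma 5.** *After shrinking, a tunable objective of size $m$ with limit $\Gamma$ gives a family of rank at most $m$ with $\Gamma_0=\Gamma$.*

*Proof.* Let $G_t(\mu)=\max_wu_t(w;\mu)$. This is convex and definable, so we can shrink until it is smooth with Hessian of constant rank. Every maximizer at $\mu$ satisfies $\alpha_t(w)=\nabla G_t(\mu)$. Thus $\nabla G_t$ takes values in a set of dimension at most $m$, which gives condition 1.

The maximizers at $\mu$ are exactly those $w$ with $\alpha_t(w)=\nabla G_t(\mu)$ for which $\beta_t(w)$ is largest. So the set of maximizers depends only on $(t,\nabla G_t(\mu))$. Choose one definably as a function of this pair, and let $\Gamma_t(\mu)$ be its readout. Condition 3 holds by assumption.

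Shrink until $\Gamma_t$ is smooth. It is constant on the fibers of $\nabla G_t$, which are manifolds with tangent spaces $\ker H_t$. This gives condition 2. ∎

### B.2 Eliminating coordinates

**Lemma 6.** *Given a family of rank at most $m$, split $\mu=(p,q)$ with $p\in\mathbb R^r$ and $(H_t)_{pp}\succ0$. Suppose that definable maps $P_t(y,z,q)$ converge smoothly to $P_0$, take values in the domain, and satisfy*
$$\nabla_pG_t(y,P_t,q)=A_t(y,z)$$
*for a function $A_t$ independent of $q$. Put*
$$\tilde G_t=G_t(y,P_t,q)-\langle A_t,P_t\rangle,\qquad\tilde\Gamma_t=\Gamma_t(y,P_t,q).$$
*After shrinking, this is a family of rank at most $m-r$, with data $q$, parameters $(y,z)$ and limit $\Gamma_0(y,P_0,q)$. Moreover,*
$$\nabla_q^2\tilde G_t=H_{qq}-H_{qp}H_{pp}^{-1}H_{pq},\qquad\nabla_z\tilde G_t=-(\partial_zA_t)^\top P_t. \tag{3}$$

*Proof.* Differentiating the defining equation gives $\partial_qP_t=-H_{pp}^{-1}H_{pq}$. Also $\nabla_q\tilde G_t=\nabla_qG_t$, and (3) follows by the chain rule.

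The Schur complement in (3) is positive semidefinite of rank $\operatorname{rank}H_t-r$. If $\xi$ is in its kernel, then $(\partial_qP_t\,\xi,\xi)\in\ker H_t$. Hence $d_q\tilde\Gamma_t(\xi)=0$.

Finally, $\Gamma_t\to\Gamma_0$ uniformly after shrinking, which identifies the limit. ∎

### B.3 Extracting one player

**Lemma 7.** *Consider a family of rank at most $m$ with $H_t\ne0$. After shrinking, there are a splitting $\mu=(p,q)$ with $p\in\mathbb R^r$ and $1\le r\le m$, and an admissible player with strategy $w\in\mathbb R^r$, such that:*

*(i) its utility $u(y,w;\mu)$ is definable, smooth and affine in $\mu$;*

*(ii) its first-order conditions have a smooth solution $w(y,\mu)$, at which the sign conditions of Definition 3 hold;*

*(iii) the map $(y,\mu)\mapsto(y,w(y,\mu),q)$ is a diffeomorphism onto an open set;*

*(iv) in these coordinates, $\Gamma_0$ is the limit of a family of rank at most $m-r$, with data $q$ and parameters $(y,w)$.*

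*Proof.* There are two cases.

**Case A: for some definable $c_t(y)>0$, the matrices $H_t/c_t$ have a finite nonzero limit on an open set.**

Shrink so that this convergence is uniform. Subtract from $G_t$ its first-order Taylor polynomial in $\mu$ at a fixed point, and divide by $c_t$. By Taylor's formula, the resulting functions converge. After shrinking, $G_t\to G_0$ smoothly and $H_0=\nabla_\mu^2G_0$ has constant rank $r$, with $1\le r\le m$. We are free to change $G_0$ by any definable function affine in $\mu$, by adding that function to every $G_t$.

A positive semidefinite matrix of rank $r$ has a positive definite principal $r\times r$ block. Split $\mu=(p,q)$ accordingly. By the inverse function theorem and smooth convergence, the equation
$$\nabla_pG_t(y,P_t,q)=v$$
has a solution $P_t(y,v,q)$ on a fixed open set for all small $t\ge0$, and $P_t\to P_0$ smoothly. Lemma 6, with $A_t=v$, gives (iv) for the strategy $v=\nabla_pG_0$. Property (iii) holds because $(H_0)_{pp}$ is invertible.

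Define $\tilde G_0$ by the formula in Lemma 6 at $t=0$, and give a plain player the utility
$$u(y,v;p,q)=\langle v,p\rangle+\tilde G_0(y,v,q). \tag{4}$$
Since $H_0$ has rank exactly $r$, the Schur complement in (3) vanishes at $t=0$. So $\tilde G_0$ is affine in $q$, which proves (i). By (3),
$$\nabla_vu=p-P_0,\qquad\nabla_v^2u=-(H_0)_{pp}^{-1}\prec0,$$
which proves (ii). For later use, note that the maximum of (4) over $v$ is $G_0$.

**Case B: Case A does not hold.**

Put $h_t=\operatorname{Tr}H_t>0$ and $N_t=H_t/h_t$. After shrinking, $N_t$ converges smoothly to a matrix $N_0$ of trace one and constant rank.

*Step 1: threshold players are admissible.* Suppose the structure were polynomially bounded. By Fact 1, $h_t\sim c(y,\mu)t^e$ on some open set, with a single exponent $e$. Then Case A would hold with $c_t=t^e$.

*Step 2: $N_0$ has rank one.* Let $\zeta=\nabla_\mu\log h_t$, and suppress $t$. Symmetry of third derivatives says $\partial_iH_{jk}=\partial_jH_{ik}$. Dividing by $h$ gives
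$$\zeta_iN_{jk}-\zeta_jN_{ik}=\partial_jN_{ik}-\partial_iN_{jk}.$$
The right side stays bounded as $t\to0$.

Suppose $\|\zeta\|\to\infty$ at some point, and let $\nu$ be the limit of $\zeta/\|\zeta\|$ there. Then $\nu_i(N_0)_{jk}=\nu_j(N_0)_{ik}$. Every column of $N_0$ is parallel to $\nu$, so $N_0$ has rank one.

Otherwise $\zeta$ has a finite limit everywhere, and after shrinking it converges uniformly. For a fixed $\mu^0$, the ratio $h_t(y,\mu)/h_t(y,\mu^0)$ then has a finite positive limit. This is Case A, a contradiction.

*Step 3: eliminating one coordinate.* Choose a scalar coordinate $p$ with $(N_0)_{pp}>0$, write $\mu=(p,q)$, and fix a base point $(y^0,p^0,q^0)$. Put
$$A_t(y,\lambda)=\partial_pG_t(y,\lambda,q^0).$$
Primes denote derivatives in $\lambda$, so $A_t'>0$. Define $P_t(y,\lambda,q)$ by
$$\partial_pG_t(y,P_t,q)=A_t(y,\lambda).$$
Thus $\lambda$ labels a level set of $\partial_pG_t$ by the place where it crosses $q=q^0$.

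To see that $P_t$ exists, solve
$$\nabla_qP_t=-(N_t)_{qp}/(N_t)_{pp},\qquad P_t(y,\lambda,q^0)=\lambda$$
along rays from $q^0$. The function $\partial_pG_t$ is constant along these solutions. The coefficients converge smoothly, so $P_t$ exists on a fixed neighborhood and converges smoothly to some $P_0$. After shrinking, $P_0'>0$, since $P_0'=1$ at $q^0$. The solution of the defining equation is unique in the box, because $\partial_pG_t$ increases in $p$. Hence $P_t$ is definable.

Lemma 6 now gives a family $(\tilde G_t,\tilde\Gamma_t)$ of rank at most $m-1$, with data $q$ and parameters $(y,\lambda)$. Write $S_t=\nabla_q^2\tilde G_t$.

*Step 4: the curvature of the limiting level sets.* Differentiating the definition of $P_t$ in $\lambda$ gives $A_t'=(H_t)_{pp}P_t'$. By (3),
$$B_t:=\frac{S_t}{A_t'}=\frac{(N_t)_{qq}-(N_t)_{qp}(N_t)_{pp}^{-1}(N_t)_{pq}}{(N_t)_{pp}\,P_t'} .$$
This tends to zero because $N_0$ has rank one. After shrinking, $B_t'\to0$ as well.

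The second identity in (3) reads $\tilde G_t'=-A_t'P_t$. Differentiating twice in $q$ gives $S_t'=-A_t'\nabla_q^2P_t$. Substituting $S_t=A_t'B_t$ and dividing by $A_t'$, we get
$$B_t'+\frac{A_t''}{A_t'}B_t=-\nabla_q^2P_t .$$
Therefore
$$\frac{A_t''}{(A_t')^2}\,S_t\;\longrightarrow\;-\nabla_q^2P_0. \tag{5}$$
The scalar factor in (5) does not depend on $q$.

*Step 5: the player.* Shrink so that $\nabla_q^2P_0$ has constant rank $r'$ and $A_t''$ has constant sign.

If $r'=0$, then $P_0$ is affine in $q$. Put $\tilde u=-P_0$, with no variable $v$.

If $r'\ge1$, then $A_t''\ne0$ by (5). Reversing the $p$-axis and the $\lambda$-axis changes the signs of both $A_t''$ and $P_0$, so we may assume $A_t''>0$. By (5), the reduced family is in Case A with $c_t=(A_t')^2/A_t''$, and we may take its limiting function to be $-P_0$. Case A supplies a utility $\tilde u(y,\lambda,v;q)$ with $v\in\mathbb R^{r'}$. It is affine in $q$, strongly concave in $v$, and has maximum $-P_0$. It also supplies a further reduced family of rank at most $m-1-r'$.

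In either case, give a threshold player the strategy $(\lambda,v)$ and the utility
$$u=p+\tilde u .$$
This is affine in $\mu$, and $\max_vu=p-P_0(y,\lambda,q)$. Its first-order conditions say that $P_0(y,\lambda,q)=p$ and that $v$ maximizes $\tilde u$. At that point $\partial_\lambda u=-P_0'<0$, by the envelope theorem. This proves (i) and (ii) with $r=1+r'$. Composing the changes of coordinates gives (iii) and (iv). ∎

### B.4 Proof of Theorem 1(b)

Start from Lemma 5 and apply Lemma 7 repeatedly, each time adding the new strategy to $y$. Every step lowers the rank bound by the size of the new player. So after extracting players of total size at most $m$, we reach a family with $H_t=0$ on a box.

By condition 2, $\Gamma_t$ does not depend on the remaining data, and neither does its limit. Thus $\Gamma$ is a smooth definable function $\psi$ of the strategies. Each utility depends only on its owner and the earlier players, and is affine in a subset of the coordinates of $\mu$. By (iii), the strategies together with the remaining data form a coordinate system. Hence $\mu\mapsto w(\mu)$ is a submersion.

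Pick a point $\mu^0$ of the final open set. As strategy sets, take closed boxes around the components of $w(\mu^0)$. Make them so small that the sign conditions hold on their whole product, for all $\mu$ near $\mu^0$. For $\mu$ in a small enough ball, $w(\mu)$ is interior.

It remains to check that $w(\mu)$ is the unique equilibrium. Suppose the parents of a player play according to $w(\mu)$. A plain player has a strongly concave utility, so its interior stationary point is its unique best response.

For a threshold player with stationary point $(\lambda^*,v^*)$, and any $\lambda\ge\lambda^*$,
$$u(\lambda,v)\le u(\lambda^*,v)\le u(\lambda^*,v^*)=0 .$$
Equality holds throughout only at $(\lambda^*,v^*)$. Also $u(\lambda,v^*)>0$ for $\lambda<\lambda^*$. So this point is the unique best response, and the requirement in Definition 2 holds.

By induction over the players, the hierarchy is regular and solves $\Gamma$ on the ball. ∎

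## C Two scalars with feedback

We prove Theorem 2.

**Upper bound.** A first player chooses $\hat f\in\mathcal F$ with $|\hat f|\le1$ on $[-1,1]$. Its utility is $2\langle\hat f,f\rangle-\|\hat f\|^2$, for any inner product on $\mathcal F$, so it plays $\hat f=f$. A second player chooses $a\in[-1,1]$ with utility
$$\int_0^a\big(g(\hat f(s))-s\big)\,ds .$$
This is affine in $g$. When $\hat f=f$ it is strictly concave, with its maximum at $a=g(f(a))$. The readout is $(a,\hat f(a))$. This hierarchy has size $n+1$, and Lemma 1 applies.

**Lower bound.** By Theorem 1, it suffices to rule out a regular hierarchy of size at most $n$ that solves $\theta$ on a ball. Suppose there is one.

*Step 1: reduction to the last player.* If $\psi$ is independent of the last strategy on some open set of equilibria, shrink and delete that player. Since $\mathcal F$ contains the constants, $\theta$ is nonconstant on every open set. After finitely many deletions, we may therefore assume that $\psi$ has nonzero derivative in the last strategy $w_L\in\mathbb R^r$.

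Fix the earlier strategies at an equilibrium value. Their first-order conditions define an affine space $\mathcal A$ of codimension at most $n-r$. On a small ball $O$ in $\mathcal A$, the map $w_L$ is a submersion and $\theta$ is a nonconstant function of $w_L$.

Let $Z_1$ be the space of directions of $\mathcal A$ that change only $f$, and $Z_2$ the space of those that change only $g$. We regard both as subspaces of $\mathcal F$. Then
$$\dim Z_i\ge r. \tag{6}$$

*Step 2: $d\theta$ has rank two somewhere on $O$.* The map $\theta$ is analytic. In a direction $(\phi,\chi)$, the equilibrium equations give
$$db-f'(a)\,da=\phi(a),\qquad da-g'(b)\,db=\chi(b). \tag{7}$$
Choose nonzero $\phi\in Z_1$ and $\chi\in Z_2$.

If $a$ is nonconstant on $O$, then $\phi(a)\ne0$ somewhere. There the direction $(\phi,0)$ gives $db=\phi(a)/(1-f'g')\ne0$, so $b$ is nonconstant too. The converse is symmetric. Hence both are nonconstant, and by analyticity $\phi(a)\chi(b)\ne0$ at some point. There (7) shows that $d\theta$ has rank two.

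*Step 3: two vector fields.* We define a map $\Phi$ from $r$ variables $z$ to the affine functions on $\mathcal A$.

- For a plain last player, let $z=v$ and $\Phi(z)=u_L(v;\cdot)$.
- For a threshold player, fix any nearby value of $\lambda$. Let $z=(s,v)$ with $s>0$, and $\Phi(z)=s\,u_L(\lambda,v;\cdot)$.

In both cases the $r$ partial derivatives of $\Phi$ are the player's first-order conditions, up to positive factors. Their linear parts are independent, and their common zeros in $O$ are the data with the given equilibrium strategy.

The readout $(a,b)$ is a function of $z$ that does not involve $s$. Consider the affine functions of the data
$$E_1(z):(f,g)\mapsto f(a)-b,\qquad E_2(z):(f,g)\mapsto g(b)-a .$$
They vanish on those common zeros, so they are linear combinations of the partial derivatives of $\Phi$. Thus there are $C^1$ vector fields $X_1,X_2$ in the variables $z$ with
$$X_1\Phi=E_1,\qquad X_2\Phi=E_2. \tag{8}$$

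*Step 4: $X_2a=0$ and $X_1b=0$.* Let $\pi$ send an affine function on $\mathcal A$ to the restriction of its linear part to $Z_1$. By (8), $X_2(\pi\Phi)=0$, and $X_1(\pi\Phi)$ is the evaluation functional $\phi\mapsto\phi(a)$.

Suppose $X_2a\ne0$ somewhere. Then this holds on an open set where $\pi\Phi$ has constant rank. That rank is at most $r-1$, because $X_2\ne0$ lies in the kernel. Locally, the image of $\pi\Phi$ is a manifold $Y\subset Z_1^*$ of dimension at most $r-1$.

Follow a short integral curve of $X_2$. The point $\pi\Phi\in Y$ stays fixed, while $a$ sweeps out an interval. So a single tangent space of $Y$ contains the evaluations at all points of that interval. These span $Z_1^*$, since a nonzero analytic function cannot vanish on an interval. This contradicts (6).

Hence $X_2a=0$ everywhere. Using $Z_2$ in the same way gives $X_1b=0$.

*Step 5: the contradiction.* Fix a data point in $O$. Take $s=1$ in the threshold case, and put $Q=-\nabla_v^2u_L\succ0$. Let $T$ be a direction of $\mathcal A$, with $d\lambda(T)=0$ in the threshold case. Since $w_L$ is a submersion, $dv(T)$ is arbitrary.

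Differentiate the first-order conditions along $T$. The linear part of $\nabla_v\Phi$ takes the value $Q\,dv(T)$. In the threshold case, the linear part of $\partial_s\Phi$ takes the value $0$. By (7), the linear parts of $E_1$ and $E_2$ take the values
$$(\nabla_vb-f'\nabla_va)^\top dv(T)\qquad\text{and}\qquad(\nabla_va-g'\nabla_vb)^\top dv(T).$$
Comparing with (8), the $v$-components of the two vector fields are
$$X_1^v=Q^{-1}(\nabla_vb-f'\nabla_va),\qquad X_2^v=Q^{-1}(\nabla_va-g'\nabla_vb).$$

Use the inner product defined by $Q^{-1}$. Step 4 gives
$$0=X_1b+X_2a=\|\nabla_va\|^2+\|\nabla_vb\|^2-(f'+g')\langle\nabla_va,\nabla_vb\rangle .$$
Since $|f'+g'|<2$, both gradients vanish.

So on $O$, the statistic $\theta$ is constant for a plain player, and depends only on $\lambda$ for a threshold player. In either case $d\theta$ has rank at most one throughout $O$. This contradicts Step 2. ∎

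## D Exponential weights

We prove Proposition 1. Take a threshold player with utility $v^\top(A-\lambda B)v$, where $v$ is a unit vector and $\lambda$ ranges over a compact interval with the top eigenvalue in its interior. It has size $d$ and solves the problem locally. Lemma 1 turns it into the objective (1), up to a positive factor.

Now suppose the structure is polynomially bounded and the eigenpair is a limit of size $d$. Theorem 1 gives a regular hierarchy of plain players of size at most $d$. The eigenpair is a submersion onto a manifold of dimension $d$. So the size is exactly $d$, and the leaves are the spaces $\{Av=\lambda Bv\}$.

Take one first-order condition of the first player, at a fixed strategy. It is a nonzero affine function of $(A,B)$ that vanishes on every leaf on which that strategy is played. For each corresponding eigenpair, it therefore has the form
$$\xi^\top(A-\lambda B)v,\qquad\xi\ne0 .$$
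The coefficient of $A$ is the symmetric part of $\xi v^\top$, which determines $v$ up to finitely many choices. The coefficient of $B$ then determines $\lambda$. By continuity, the first player's strategy locally determines the eigenpair. That player has size $d$ and is the only player.

Consequently, $J(s)$ in (2) is symmetric, affine in $s$ and definite at $s=0$. Simultaneous diagonalization shows that $J(s)^{-1}$ stays bounded as $s\to\infty$. So does the rational function $d\Gamma(\mu+sT)$, for every direction $T$ of the leaf.

Take $T=(\lambda\Delta,\Delta)$, with $\Delta$ symmetric, $v^\top\Delta v=0$ and $\Delta v\ne0$. Along this line, $A-\lambda B$ and $v^\top Bv$ are unchanged. Hence so is
$$d\lambda=\frac{v^\top(dA-\lambda\,dB)v}{v^\top Bv}.$$
Differentiating the eigenvalue equation, and writing $+$ for the pseudoinverse, gives
$$dv=(A-\lambda B)^+\big[d\lambda\,(B+s\Delta)v-(dA-\lambda\,dB)v\big].$$
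The coefficient of $s$ is $d\lambda\,(A-\lambda B)^+\Delta v$. It is nonzero, because $\Delta v$ is a nonzero vector orthogonal to $\ker(A-\lambda B)$. So $d\Gamma(\mu+sT)$ is unbounded, a contradiction. ∎
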